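\documentclass[authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the extremal dependence classes\\ of space-time random scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether large values keep occurring together as they become more extreme is a central question in environmental risk assessment, and the answer may differ between space and time. The random scale mixture of Dell'Oro and Gaetan allows for this difference, and their main theoretical result determines when the model is asymptotically dependent or independent. This paper derives the whole classification from one two-sided bound on the tail dependence coefficient, valid for every value of the mixing parameter and for pairs in space, in time and in space-time. The proof takes under a page and uses only conditioning and monotone convergence. It needs no theory of regular variation, no quantile expansions and no assumption on residual tail dependence. The accompanying statements on the residual coefficient follow by taking moments.
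\end{abstract}

\end{frontmatter}

\section{Introduction}

The damage caused by a storm or a heat wave depends on how far it extends and how long it lasts. Models for such events must therefore describe the joint behavior of high values at different sites and times. Since it is rarely known in advance whether dependence persists in the limit, models that cover both asymptotic dependence and asymptotic independence are of particular interest \citep{HOW}.

\citet{HW} obtained such a model by multiplying powers of a Pareto variable and of a spatial process with Pareto margins. General constructions with one common scale variable were studied by \citet{EOW}, and a spatially varying scale built from stable variables by \citet{Shi}.

\citet{DG} let the scale be a process in time, and determined the extremal dependence class of every pair of observations (their Table 1). Their proof treats spatial pairs separately from the others. Each part is divided into three ranges of the mixing parameter, and then according to the classes of the two factors. The marginal and joint tails are evaluated case by case, using the lemma of \citet{Breiman}, asymptotic expressions for the marginal quantiles, and a theorem on products with logarithmic tail corrections \citep{KV,Kasahara}.

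More recently, \citet{Li} proposed a mixture of four processes. Their theorem concerns distinct weights and components that are either identical or independent within a pair, so it does not contain the classification above. We know of no other proof of the complete classification.

In this paper, we give a proof that compares the joint tail directly with the marginal tail. The joint tail lies between the tails obtained from the marginal one by replacing one or both factors with their pairwise minima. Each replacement multiplies the tail by a constant in the limit. Hence the tail dependence coefficient lies between the product and the minimum of two constants, and these bounds vanish together. Logarithmic corrections never have to be computed.

Some ingredients have earlier sources. The lower comparison is used by \citet{DG}, and the upper one is their union bound with its factor $2$ removed. The replacement step is a truncation argument of the kind that is standard for convolution tails \citep{EG,Cline}. The contribution here is to combine these into a single bound, with a self-contained proof that replaces both appendices of \citet{DG}.

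Section \ref{sec:model} recalls the model and states the results, and Section \ref{sec:conclusions} concludes. The entire proof of the classification is in \ref{app:chi}. \ref{app:eta} deals with the residual coefficient, and \ref{app:example} gives an example concerning the existence of the limit.

\section{A random scale mixture for space-time extremes}\label{sec:model}

\subsection{Extremal dependence classes}

Consider a pair $V=(V_1,V_2)$ whose components share a continuous distribution function $F$ with infinite upper endpoint, and write $V_\wedge=\min\{V_1,V_2\}$. Put
\begin{equation}\label{eq:chi}
\chi_V(u)=\frac{\Pr(V_\wedge>v)}{\Pr(V_1>v)},\qquad u=F(v).
\end{equation}
The tail dependence coefficient $\chi_V$ is the limit of \eqref{eq:chi} as $u\to1^-$, if there is one. The pair is asymptotically dependent (AD) if $\chi_V>0$ and asymptotically independent (AI) if $\chi_V=0$. As in the appendices of \citet{DG}, these labels always refer to $\chi$. A process is called AD or AI if all its pairs at distinct indices are.

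A finer summary is the residual coefficient $\eta_V\in(0,1]$ of \citet{LT}, defined when
\begin{equation}\label{eq:LT}
\chi_V(u)\sim \ell\left((1-u)^{-1}\right)(1-u)^{1/\eta_V-1}
\end{equation}
for a slowly varying function $\ell$. An AD pair has $\eta_V=1$. Neither coefficient changes if both components are raised to the same positive power.

\subsection{Model and notation}

The model of \citet{DG} is
\begin{equation}\label{eq:model}
X(s,t)=R(t)^\delta\,W(s,t)^{1-\delta},\qquad \delta\in[0,1].
\end{equation}
Here $R(t)$ and $W(s,t)$ are independent processes, and each has the standard Pareto marginal survival function $\min\{1/v,1\}$, $v>0$. Fix two distinct points $(s_1,t_1)$ and $(s_2,t_2)$, and denote the corresponding pairs by $X=(X_1,X_2)$, $R=(R_1,R_2)$ and $W=(W_1,W_2)$. A pair in space, for which $t_1=t_2$, is the special case $R_1=R_2$.

We rescale the exponents so that the larger one equals $1$:
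$$
a=\frac{\delta}{\max\{\delta,1-\delta\}},\qquad b=\frac{1-\delta}{\max\{\delta,1-\delta\}}.
$$
We call $R$ \emph{leading} if $a=1$ (i.e., $\delta\ge0.5$), and $W$ \emph{leading} if $b=1$ (i.e., $\delta\le0.5$). For a pair $V$ with standard Pareto margins, define
\begin{equation}\label{eq:m}
m_V(c)=
\begin{cases}
\E(V_\wedge^c)/\E(V_1^c)=(1-c)\,\E(V_\wedge^c) & \text{for } 0\le c<1,\\
\chi_V & \text{for } c=1.
\end{cases}
\end{equation}
Note that $m_V(c)=0$ exactly when $c=1$ and $V$ is AI, and that $m_V\equiv1$ if $V_1=V_2$.

\subsection{Dependence properties}

\begin{theorem}\label{thm:chi}
Let $R$ and $W$ be independent pairs with standard Pareto margins, and let $X_i=R_i^\delta W_i^{1-\delta}$, with $\delta\in[0,1]$. If the tail dependence coefficient of each leading pair exists, then
\begin{equation}\label{eq:main}
m_R(a)\,m_W(b)\;\le\;\liminf_{u\to1^-}\chi_X(u)\;\le\;\limsup_{u\to1^-}\chi_X(u)\;\le\;\min\{m_R(a),m_W(b)\}.
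\end{equation}
In particular:
\begin{itemize}
\item[-] if a leading pair is AI, then $\chi_X$ exists and $X$ is AI;
\item[-] if every leading pair is AD, then $\liminf_{u\to1^-}\chi_X(u)>0$, so $X$ is AD whenever $\chi_X$ exists;
\item[-] if $R_1=R_2$, then $\chi_X$ exists and equals $m_W(b)$.
\end{itemize}
\end{theorem}

The proof is in \ref{app:chi}. The proviso in the second item is implicit in \citet{DG}, whose argument in the AD cases also bounds the lower limit. \ref{app:example} shows that it cannot be removed.

Table \ref{tab:classes}, which is the classification in Table 1 of \citet{DG}, follows at once. For pairs in time and in space-time, $R$ and $W$ have the classes of their processes. Thus $X$ has the class of $R$ if $\delta>0.5$ and that of $W$ if $\delta<0.5$, while for $\delta=0.5$ it is AD exactly when both are. For pairs in space the same rule applies, with $R$ counted as AD because $R_1=R_2$. Since the theorem concerns only pairs, it also covers the variant of \eqref{eq:model} with $R(s)$ in place of $R(t)$.

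\begin{table}[ht!]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Model & $R(t)$ & $W(s,t)$ & $\delta>0.5$ & $\delta=0.5$ & $\delta<0.5$\\
\hline\hline
1 & AI & AD & AD / AI & AD / AI & AD / AD\\ \hline
2 & AD & AI & AD / AD & AI / AI & AI / AI\\ \hline
3 & AI & AI & AD / AI & AI / AI & AI / AI\\ \hline
4 & AD & AD & AD / AD & AD / AD & AD / AD\\ \hline
\end{tabular}
\caption{Extremal dependence classes of model \eqref{eq:model}. In each cell, the first label refers to pairs in space, and the second to pairs in time and in space-time.}
\label{tab:classes}
\end{table}

Theorem \ref{thm:chi} is somewhat stronger than the original result, which requires an AI leading pair to satisfy \eqref{eq:LT} with $\eta<1$. Its third item also recovers the known values for a common scale variable (\citealp[Corollary 1]{HW}; see also \citealp[Section 3.2]{EOW}).

The appendices of \citet{DG} contain some further statements on $\eta_X$. They are not needed for Table \ref{tab:classes}, and they follow from the next result, proved in \ref{app:eta}.

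\begin{proposition}\label{prop:eta}
Let $R$, $W$ and $X$ be constructed as in Theorem \ref{thm:chi}, and suppose that they satisfy \eqref{eq:LT}. Then
\begin{equation}\label{eq:eta}
\max\{a\eta_R,b\eta_W\}\le\eta_X\le\min\left\{\max\{a,b\eta_W\},\,\max\{a\eta_R,b\}\right\}.
\end{equation}
If $\delta=0.5$, then also $\eta_X\le(1+\max\{\eta_R,\eta_W\})/2$.
\end{proposition}

In particular, $\eta_X\le\max\{\delta/(1-\delta),\eta_W\}$ for $\delta<0.5$, and $\eta_X\le\max\{(1-\delta)/\delta,\eta_R\}$ for $\delta>0.5$. For $\delta=0.5$, we have $\eta_X<1$ if both $\eta_R<1$ and $\eta_W<1$. Otherwise $\eta_X=1$, as happens for all pairs in space.

When $\delta=0.5$ and $\eta_R,\eta_W<1$, \citet[Appendix A, Case 3]{DG} reach the conclusion $\eta_X<1$ through the equality $\eta_X=\max\{\eta_R,\eta_W\}$. The conclusion is correct, but this intermediate equality can fail; see the end of \ref{app:eta}.

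\section{Conclusions}\label{sec:conclusions}

The extremal dependence of model \eqref{eq:model} obeys one rule: a pair is AI precisely when a factor with the largest exponent is AI for that pair. The rule follows from the bound \eqref{eq:main}, which treats space and time alike and includes the boundary value $\delta=0.5$.

For AD pairs at different times, the two sides of \eqref{eq:main} generally differ. They involve only the laws of the pairwise minima, whereas $\chi_X$ also depends on the joint tails away from the diagonal. A natural next step would be to apply the same comparison to mixtures with more factors, such as the full model of \citet{Li}.

\begin{thebibliography}{99}

\bibitem[Breiman(1965)]{Breiman}
Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory of Probability and its Applications}, 10:323--331.

\bibitem[Cline(1986)]{Cline}
Cline, D. B. H. (1986). Convolution tails, product tails and domains of attraction. \emph{Probability Theory and Related Fields}, 72:529--557.

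\bibitem[Dell'Oro and Gaetan(2024)]{DG}
Dell'Oro, L. and Gaetan, C. (2024). Flexible space-time models for extreme data. arXiv:2411.19184.

\bibitem[Embrechts and Goldie(1980)]{EG}
Embrechts, P. and Goldie, C. M. (1980). On closure and factorization properties of subexponential and related distributions. \emph{Journal of the Australian Mathematical Society, Series A}, 29:243--256.

\bibitem[Engelke et~al.(2019)]{EOW}
Engelke, S., Opitz, T., and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes}, 22:623--666.

\bibitem[Huser et~al.(2025)]{HOW}
Huser, R., Opitz, T., and Wadsworth, J. L. (2025). Modeling of spatial extremes in environmental data science: time to move away from max-stable processes. \emph{Environmental Data Science}, 4:e3.

\bibitem[Huser and Wadsworth(2019)]{HW}
Huser, R. and Wadsworth, J. L. (2019). Modeling spatial processes with unknown extremal dependence class. \emph{Journal of the American Statistical Association}, 114:434--444.

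\bibitem[Kasahara(2018)]{Kasahara}
Kasahara, Y. (2018). A note on the product of independent random variables with regularly varying tails. \emph{Tsukuba Journal of Mathematics}, 42:295--308.

\bibitem[Kifer and Varadhan(2017)]{KV}
Kifer, Y. and Varadhan, S. R. S. (2017). Tails of polynomials of random variables and stable limits for nonconventional sums. \emph{Journal of Statistical Physics}, 166:575--608.

\bibitem[Ledford and Tawn(1996)]{LT}
Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83:169--187.

\bibitem[Li et~al.(2026)]{Li}
Li, R., Hector, E. C., Reich, B. J., and Majumder, R. (2026). A new mixture model for spatiotemporal exceedances with flexible tail dependence. arXiv:2602.13158.

\bibitem[Shi et~al.(2024)]{Shi}
Shi, M., Zhang, L., Risser, M. D., and Shaby, B. A. (2024). Spatial scale-aware tail dependence modeling for high-dimensional spatial extremes. arXiv:2412.07957.

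\end{thebibliography}

\appendix

\section{Proof on dependence classes (all pairs)}\label{app:chi}

This appendix proves Theorem \ref{thm:chi}. Exchanging $(R,\delta)$ with $(W,1-\delta)$ if necessary, assume $\delta\le0.5$, so that $b=1$. Put
$$
A_i=R_i^a,\qquad Y_i=A_iW_i=X_i^{1/(1-\delta)},\qquad S(y)=\Pr(A_1W_1>y).
$$
By \eqref{eq:chi}, we have to show that every limit point of $\Pr(Y_\wedge>y)/S(y)$, as $y\to\infty$, lies between $m_R(a)\chi_W$ and $\min\{m_R(a),\chi_W\}$.

\bigskip
\noindent\underline{Proof}:
We start from the comparison
\begin{equation}\label{eq:compare}
\Pr(A_\wedge W_\wedge>y)\;\le\;\Pr(Y_\wedge>y)\;\le\;\min\left\{\Pr(A_1W_\wedge>y),\,\Pr(A_\wedge W_1>y)\right\}.
\end{equation}
The lower bound is clear. If $I$ is the first index with $W_I=W_\wedge$, then $Y_\wedge\le A_IW_\wedge$, and given $W$ the variable $A_I$ has the law of $A_1$. This gives the first upper bound. The second follows in the same way from the index that minimizes $A_i$.

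Let $Z$ stand for $A_1$ or $A_\wedge$. Since $W_1$ is standard Pareto, conditioning on $Z$ and monotone convergence give
\begin{equation}\label{eq:pareto}
y\,\Pr(ZW_1>y)=\E(\min\{Z,y\})\;\longrightarrow\;\E(Z)\in[1,\infty].
\end{equation}
It follows that $\Pr(A_1>y/K)=o(S(y))$ for every fixed $K>0$. Indeed, if $a<1$ then $y\Pr(A_1>y/K)\to0$, while if $a=1$ this quantity is at most $K$ and $yS(y)\to\infty$.

We now replace $W_1$ by $W_\wedge$. Given $\varepsilon>0$, the definition of $\chi_W$ provides $K$ such that
$$
\left|\Pr(W_\wedge>w)-\chi_W\Pr(W_1>w)\right|\le\varepsilon\,\Pr(W_1>w)+\mathbf{1}\{w<K\}\qquad\text{for all } w>0.
$$
Evaluate both sides at $w=y/Z$ and average over $Z$. Because $Z\le A_1$, the right side has mean at most $\varepsilon S(y)+\Pr(A_1>y/K)$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:replace}
\Pr(ZW_\wedge>y)=\chi_W\,\Pr(ZW_1>y)+o(S(y)).
\end{equation}
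Replacing $A_1$ by $A_\wedge$ gives in turn
\begin{equation}\label{eq:replaceR}
\Pr(A_\wedge W_1>y)=m_R(a)\,S(y)+o(S(y)).
\end{equation}
For $a<1$ this follows from \eqref{eq:pareto}, since $m_R(a)=\E(A_\wedge)/\E(A_1)$. For $a=1$ it is \eqref{eq:replace} with the roles of $R$ and $W$ exchanged and $Z=W_1$.

By \eqref{eq:replace} and \eqref{eq:replaceR}, the three bounds in \eqref{eq:compare}, divided by $S(y)$, converge to $m_R(a)\chi_W$, $\chi_W$ and $m_R(a)$, respectively. This proves \eqref{eq:main}, and the three items of the theorem follow from the note after \eqref{eq:m}. \qed

\section{Proof on residual dependence (all pairs)}\label{app:eta}

This appendix proves Proposition \ref{prop:eta}, again with $b=1$ and the notation of \ref{app:chi}. By \eqref{eq:pareto}, $1\le yS(y)\le\E(\min\{R_1,y\})=1+\log y$ for $y\ge1$. For each of $V=R,W,Y$, condition \eqref{eq:LT} therefore gives $\Pr(V_\wedge>y)=y^{-1/\eta_V+o(1)}$, and hence
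\begin{equation}\label{eq:moment}
1/\eta_V=\sup\{p>0:\E(V_\wedge^p)<\infty\},
\end{equation}
where $\eta_Y=\eta_X$. Only \eqref{eq:moment} is used below, so the bounds also hold without \eqref{eq:LT} if \eqref{eq:moment} is taken as the definition.

\bigskip
\noindent\underline{Proof}:
Integrating \eqref{eq:compare} against $py^{p-1}\,dy$ and using independence,
$$
\E(A_\wedge^p)\,\E(W_\wedge^p)\le\E(Y_\wedge^p)\le\min\left\{\E(A_1^p)\,\E(W_\wedge^p),\;\E(A_\wedge^p)\,\E(W_1^p)\right\}.
$$
All these moments are at least $1$. The critical moment orders of $A_\wedge$, $W_\wedge$, $A_1$ and $W_1$ are $1/(a\eta_R)$, $1/\eta_W$, $1/a$ and $1$, with $1/0=\infty$. This gives \eqref{eq:eta}.

Now let $\delta=0.5$. Take $\theta>\max\{\eta_R,\eta_W\}$ and $0<q<1$, and put $p=2q/(1+\theta)$. For $V=R,W$ we have $V_1V_2\le\max\{V_1,V_2,V_\wedge^{1/\theta}\}^{1+\theta}$, so
$$
(V_1V_2)^{p/2}\le V_1^q+V_2^q+V_\wedge^{q/\theta},
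$$
and the right side has finite mean. Since $Y_\wedge^2\le Y_1Y_2=(R_1R_2)(W_1W_2)$, independence gives $\E(Y_\wedge^p)<\infty$. Thus $\eta_X\le(1+\theta)/(2q)$, and it remains to let $q\uparrow1$ and $\theta\downarrow\max\{\eta_R,\eta_W\}$. \qed

\bigskip
For $\delta=0.5$, the lower bound in \eqref{eq:eta} can be strict. Indeed, $\Pr(Y_\wedge>y)\ge\Pr(R_1>y,W_2>y)=y^{-2}$ for $y\ge1$, so $\eta_X\ge1/2$. On the other hand, Gaussian copulas with correlation $\rho\in(-1,0)$ give $\eta_R=\eta_W=(1+\rho)/2<1/2$ \citep{LT}.

\section{Example on the existence of the limit}\label{app:example}

This example is not used in the proofs. It shows that, for $0<\delta<0.5$, the limit $\chi_X$ may fail to exist although $R$ has independent components and $W$ is AD.

Let $T$ be standard Pareto, and let $g(w)$ equal $1$ or $2$ according as $\lfloor\sqrt{\log w}\rfloor$ is even or odd. The density $f$ of $g(T)T$ satisfies $f(w)\le3w^{-2}$ on $[1,\infty)$. With probability $1/4$, set $W=(T,g(T)T)$. Otherwise, draw $W_1$ and $W_2$ independently from the densities $w^{-2}$ and $\{4w^{-2}-f(w)\}/3$ on $[1,\infty)$. Then $W$ has standard Pareto margins and $\chi_W=1/4$.

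In the second component of this mixture, $Y_1$ and $Y_2$ are independent with tails of order $O(1/y)$. Substituting $T=yv$ in the first component,
$$
y\Pr(Y_\wedge>y)=\frac14\,\E\int_{1/y}^\infty\mathbf{1}\left\{v\min\{A_1,g(yv)A_2\}>1\right\}\frac{dv}{v^2}+O(1/y).
$$
The integrand is bounded by $\mathbf{1}\{vA_1>1\}v^{-2}$, whose integral over $(0,\infty)$ has mean $\E(A_1)<\infty$. Take $y_n=\exp\{(n+1/2)^2\}$. For fixed $v>0$ and large $n$, $g(y_nv)$ equals $1$ if $n$ is even and $2$ if $n$ is odd. By dominated convergence, $y_n\Pr(Y_\wedge>y_n)$ tends to $\E(\min\{A_1,A_2\})/4$ along even $n$, and to the strictly larger value $\E(\min\{A_1,2A_2\})/4$ along odd $n$. Since $yS(y)\to\E(A_1)$, the function $\chi_X(u)$ has no limit.

\end{document}
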